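# One envelope for all references: sharp conditions and gain bounds for gated performance boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural performance-boosting controllers for reference tracking are built as a product. A stable operator of the disturbance, the *envelope*, is multiplied by a bounded *gate*, and only the gate sees the reference. We study which tracking controllers have this form on all of $\ell_p$, and how large the gain of the envelope must be.

Our main result is a maximal inequality for linear systems. At each time, take the largest output among all stable filters of order at most $n$ and $\mathcal H_\infty$ norm at most $\gamma$. The resulting operator has $\ell_2$-gain between $\gamma\sqrt{n+1}$ and $\gamma\sqrt{8n+1}$, however close the poles are to the unit circle. More generally, for $1<p<\infty$, the class of filters with prescribed bounds on the norm and on each Hankel singular value has a common envelope if and only if the latter bounds are summable. We determine the optimal gain up to a factor depending only on $p$, and show that for $p=2$ no linear time-invariant envelope can serve all filters of order two or more.

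For nonlinear controllers, a bound on the order is not enough. We give two sufficient conditions, on the forgetting rate and on the dimension of the set-point, and prove that each is sharp for its class.

## I. Introduction

A controller trained to shape transients should work for many references and should never lose tracking during training. Performance Boosting (PB) [2] secures stability by feeding the reconstructed disturbance to a stable operator. Kirsch, Massai and Ferrari-Trecate [1] extended PB to tracking, where the operator also receives a reference that does not decay. To keep its output in $\ell_p$, they multiply a stable operator of the disturbance, such as a recurrent equilibrium network (REN) [6], by a bounded network that sees the reference. Related products appear in learned optimization [4] and reinforcement learning [5].

The product is clearly sufficient for tracking. Remark 1 of [1] states that it is also necessary, and this statement is the link between the complete parametrization of [1] and the controllers that are trained. Massai, Messina, Kirsch and Ferrari-Trecate [3] returned to the question. They proved necessity for disturbances below a multiple of a fixed decay profile, assuming that the operator preserves this profile uniformly in the reference. They also gave an operator that has no factorization with a uniformly bounded gate, although it has one in the weaker sense of [1].

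These results leave open which classes of controllers factorize on all of $\ell_p$. They also leave open the cost in gain. That cost matters because robustness to model mismatch is certified by limiting the gain of the envelope [3, Remark 2].

Already for linear controllers, this leads to a basic question about gain scheduling. Suppose that many stable filters process the same input, and that one of their outputs is selected arbitrarily at each time. How large can the selected signal be? Frozen-time analysis [7] treats such operators under uniform exponential decay and slow variation. Stability under arbitrary switching can also be obtained by letting the controllers share a suitably chosen state [8]. That puts the reference inside the recurrence, which the product architecture does not allow.

### Contributions

We answer this question with no assumption on the decay rate, the switching rate or the number of filters.

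1. For $1<p<\infty$, one envelope serves all controllers that select among filters of order at most $n$ and norm at most $\gamma$. Its optimal gain has order $\gamma\,n^{\max\{1/p,\,1/2\}}$. For classes defined by bounds on the norm and the Hankel singular values, summability of the latter bounds is necessary and sufficient (Theorem 1).
2. For $p=2$ and $n\ge2$, the best linear time-invariant (LTI) envelope on a horizon $T\ge2n$ has gain of order $\gamma\sqrt{n\log(T/n)}$ (Theorem 2).
3. We identify exactly the forgetting profiles that force a nonlinear controller to factorize (Theorem 3).
4. A uniform gain bound, together with Lipschitz dependence on a set-point in $[0,1]^d$, forces a factorization exactly when $p>d$ or $d=1$ (Theorem 4). In the other cases, even the weak necessity statement of [1, Remark 1] fails.

The closest classical result bounds the $\ell_1$ norm of one impulse response by twice the sum of its Hankel singular values [9], [10]. Decreasing majorants as in [10], combined with the Hardy–Littlewood inequality [11], lead to a cost of order $n$. For scalar filters and $p=2$, a bound $C_\varepsilon n^{1/2+\varepsilon}$ can be deduced from the variational Carleson theorem [13] and Spijker's lemma [14]. To our knowledge, the sharp bound is new.

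The main step is to show that a single decreasing sequence controls the correlations of a filter with *every* contractive filter. We then use the linearization method of Kolmogorov, Seliverstov and Plessner [12] and, for $p>2$, a Calderón–Zygmund decomposition.

### Notation

Signals are indexed by $t\ge0$ and are zero at negative times unless stated otherwise. The symbol $|\cdot|$ denotes the Euclidean or spectral norm, and $1\le p<\infty$. We write $\mathbf A\in\mathcal L_p$ if $\mathbf A$ is causal and maps $\ell_p$ into $\ell_p$. Its *gain* is the least $\Gamma$ with $\|\mathbf A(\mathbf w)\|_p\le\Gamma\|\mathbf w\|_p$ for all $\mathbf w$. Its *incremental gain* is its Lipschitz constant on $\ell_p$.

A *filter* is a convolution $(\mathbf G\mathbf w)_t=\sum_{k\ge0}g_kw_{t-k}$, with real matrices $g_k$, whose $\mathcal H_\infty$ norm $\|\mathbf G\|$ is finite. Its Hankel singular values $\sigma_1(\mathbf G)\ge\sigma_2(\mathbf G)\ge\cdots$ are the singular values of $[g_{i+j+1}]_{i,j\ge0}$. They are at most $\|\mathbf G\|$, and the number of nonzero ones is the *order* of $\mathbf G$.

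## II. Problem formulation

As in [1], a plant and its base controller are described by
$$\boldsymbol\eta=\mathbf F(\boldsymbol\eta,\mathbf u,\mathbf r)+\mathbf w,$$
where $\mathbf F$ is strictly causal and the reference $\mathbf r$ belongs to a set $\mathbf X_{\rm ref}$. The tracking error is assumed to lie in $\ell_p$ whenever $\mathbf u,\mathbf w\in\ell_p$. By [1, Theorem 1], the controllers that keep both the error and $\mathbf u$ in $\ell_p$ are exactly
$$\mathbf u=\mathcal M(\widehat{\mathbf w},\mathbf r),\qquad \widehat{\mathbf w}=\boldsymbol\eta-\mathbf F(\boldsymbol\eta,\mathbf u,\mathbf r),$$
where $\mathcal M$ is causal and $\mathcal M(\mathbf w,\mathbf r)\in\ell_p$ for all $\mathbf w\in\ell_p$ and $\mathbf r\in\mathbf X_{\rm ref}$. We call such an operator a *booster*.

**Definition 1.** A booster *factorizes* if
$$\mathcal M(\mathbf w,\mathbf r)_t=\mathcal M_2(\mathbf w,\mathbf r)_t\,\mathcal M_1(\mathbf w)_t \tag{1}$$
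for a vector-valued envelope $\mathcal M_1\in\mathcal L_p$ and a causal matrix-valued gate with $|\mathcal M_2(\mathbf w,\mathbf r)_t|\le1$. Its *cost* is the infimum of the gains of such envelopes. It *factorizes weakly* if (1) holds when the gate is only required to be bounded in $t$ for each $\mathbf w\in\ell_p$ and $\mathbf r\in\mathbf X_{\rm ref}$.

The first notion is that of [3], with the gate bound normalized to one. The weak notion includes the product in [1, Remark 1].

**Lemma 1.** *Let $\mathcal M^*(\mathbf w)_t=\sup_{\mathbf r}|\mathcal M(\mathbf w,\mathbf r)_t|$. Then $\mathcal M$ factorizes if and only if $\mathcal M^*\in\mathcal L_p$, and its cost is the gain of $\mathcal M^*$.*

*Proof.* Equation (1) gives $\mathcal M^*(\mathbf w)_t\le|\mathcal M_1(\mathbf w)_t|$. Conversely, any $\mathcal M_1\in\mathcal L_p$ satisfying this inequality is an envelope. The gate is $\mathcal M\mathcal M_1^\top/|\mathcal M_1|^2$, set to zero where $\mathcal M_1$ vanishes. ∎

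The difficulty is that the supremum is taken before summing over time. A gain bound for each reference separately does not control it.

**Problem 1.** For a given class of boosters, decide whether all its members factorize, and find their largest cost.

## III. Main results

Fix the input and output dimensions, a number $\gamma>0$, and a sequence $\gamma\ge s_1\ge s_2\ge\cdots\ge0$. Define
$$\mathcal G=\{\mathbf G:\ \|\mathbf G\|\le\gamma,\ \ \sigma_i(\mathbf G)\le s_i\ \text{for all } i\},\qquad \nu=\sum_i s_i,$$
$$\mathcal E(\mathbf w)_t=\sup_{\mathbf G\in\mathcal G}|(\mathbf G\mathbf w)_t|. \tag{2}$$
The choice $s_1=\dots=s_n=\gamma$, $s_{n+1}=0$ gives the class $\mathcal G_n$ of all filters of order at most $n$ and norm at most $\gamma$.

**Definition 2.** A causal operator $\mathcal M$ is *scheduled in $\mathcal G$* if, for each $(t,\mathbf w,\mathbf r)$, there is $\mathbf G\in\mathcal G$ with $\mathcal M(\mathbf w,\mathbf r)_t=(\mathbf G\mathbf w)_t$.

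This includes one linear design per set-point. It also includes nonlinear controllers in which a network selects a new filter at every step, using both the reference and the disturbance.

**Theorem 1.** *Let $1<p<\infty$ and $\beta=\max\{1/p,1/2\}$. There are constants $c_p,C_p>0$, depending only on $p$, such that the following hold.*

1. *If $\nu<\infty$, then for any set of references, every operator scheduled in $\mathcal G$ is a booster and factorizes with the envelope $\mathcal E$. The gain and the incremental gain of $\mathcal E$ are at most*
$$C_p\,\gamma\,(1+\nu/\gamma)^{\beta}.$$
*For $p=2$ they are at most $\sqrt{\gamma^2+8\gamma\nu}$.*

2. *There is a booster $\mathcal M(\mathbf w,\mathbf r)=\mathbf G_{\mathbf r}\mathbf w$, with countably many constant references and finite-order filters $\mathbf G_{\mathbf r}\in\mathcal G$, whose cost is at least*
$$c_p\,\gamma\,(1+\nu/\gamma)^{\beta}.$$
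*If $\nu=\infty$, this booster does not factorize.*

3. *For $\mathcal G=\mathcal G_n$ and $p=2$, the gain of $\mathcal E$ and the largest cost of a scheduled booster both lie in*
$$\big[\,\gamma\sqrt{n+1},\ \gamma\sqrt{8n+1}\,\big].$$

The proof is in Appendix A. The envelope $\mathcal E$ is scalar and time-invariant, and it depends only on the class $\mathcal G$. None of the bounds depends on the signal dimensions.

**Remark 1.** The case $p=1$ must be excluded. The first-order filters $g_k=(1-a)a^k$, $0<a<1$, have norm one, but
$$\sup_{0<a<1}(1-a)a^t\ge\frac1{e(t+1)}. \tag{3}$$
Their impulse responses therefore have no common majorant in $\ell_1$.

### A. Linear envelopes

The operator (2) is nonlinear. A wide linear state-space model followed by a matrix gate cannot replace it.

**Theorem 2.** *Let $p=2$, $n\ge2$ and $T\ge2n$. Let $\Lambda$ be the infimum of $\|\mathbf H\|$ over all filters $\mathbf H$, with any number of outputs, such that*
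$$|(\mathbf G\mathbf w)_t|\le|(\mathbf H\mathbf w)_t|\qquad\text{for all }\mathbf G\in\mathcal G_n,\ \text{all }\mathbf w,\ \text{and all } t<T .$$
*Then*
$$\frac\gamma8\sqrt{\lfloor n/2\rfloor\,\lfloor\log_2(T/n)\rfloor}\ \le\ \Lambda\ \le\ \gamma\sqrt{2+2n\ln(1+T/n)} .$$
*In particular, no LTI envelope serves all of $\mathcal G_n$ on the infinite horizon.*

The proof is in Appendix B.

### B. Nonlinear boosters

Section IV shows that bounds on order and gain do not force a general nonlinear booster to factorize. Two other kinds of information do. The first is a forgetting rate that is uniform in the reference.

**Definition 3.** Let $\theta_0\ge\theta_1\ge\cdots$ tend to zero. A causal operator $\mathcal M$ has *forgetting profile* $\theta$ if $\mathcal M(\mathbf 0,\mathbf r)=\mathbf 0$ and
$$|\mathcal M(\mathbf w,\mathbf r)_t-\mathcal M(\mathbf w',\mathbf r)_t|\le\theta_k\|\mathbf w-\mathbf w'\|_p$$
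for all $\mathbf r,t,k$ and all $\mathbf w,\mathbf w'$ that agree at every time greater than $t-k$.

**Theorem 3.** *Let $1\le p<\infty$ and $\Theta=\sum_{j\ge0}2^{j/p}\,\theta_{2^j-1}$.*

1. *If $\Theta<\infty$, every operator with profile $\theta$ is a booster and factorizes with cost at most $\Theta$.*
2. *There is a booster with profile $\theta$, linear in $\mathbf w$ and of gain at most $\theta_0$ for each reference, whose cost is at least $(1-2^{-1/p})\Theta$. Its references are unit steps. If $\Theta=\infty$, it does not factorize.*

For $\theta_k=\gamma\rho^k$, the largest cost has order $\gamma(1-\rho)^{-1/p}$. For $\theta_k=(k+1)^{-\alpha}$, factorization is guaranteed exactly when $\alpha>1/p$.

The second kind of information is regularity in the set-point. It requires no forgetting.

**Theorem 4.** *Let $1\le p<\infty$, and let the references be the constants $r\in[0,1]^d$. Consider the boosters that satisfy, for all $\mathbf w\in\ell_p$ and all $r,r'$,*
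$$\|\mathcal M(\mathbf w,r)\|_p\le\gamma\|\mathbf w\|_p,\qquad \|\mathcal M(\mathbf w,r)-\mathcal M(\mathbf w,r')\|_p\le\gamma|r-r'|\,\|\mathbf w\|_p . \tag{4}$$

1. *If $p>d$ or $d=1$, all of them factorize, with cost at most $C_{p,d}\,\gamma$.*
2. *Otherwise one of them, linear and time-varying in $\mathbf w$, does not factorize even weakly.*

Theorems 3 and 4 are proved in Appendices C and D. The threshold in Theorem 4 is that of the Sobolev embedding. For $p=2$, weak necessity already fails for planar set-points.

### C. Model mismatch

Suppose now that $\widehat{\mathbf w}$ is computed from an inexact, strictly causal model. Write $\|\cdot\|_{p,T}$ for the norm truncated at time $T$.

**Corollary 1.** *Assume that the true base system has tracking error in $\ell_p$ whenever $\mathbf u,\mathbf w\in\ell_p$. Assume also that there is $\delta\ge0$ such that, for each $\mathbf r$ and $\mathbf w\in\ell_p$, some $b<\infty$ satisfies*
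$$\|\widehat{\mathbf w}\|_{p,T}\le\delta\|\mathbf u\|_{p,T}+b\qquad\text{for all }\mathbf u,\ T. \tag{5}$$
*If an envelope has gain $\Gamma$ with $\delta\Gamma<1$, then every gate preserves tracking. In particular, for $p=2$, every operator scheduled in $\mathcal G_n$ preserves tracking if $\delta\gamma\sqrt{8n+1}<1$.*

*Proof.* Causality gives $\|\mathbf u\|_{p,T}\le\Gamma\|\widehat{\mathbf w}\|_{p,T}$. With (5), this yields $\|\mathbf u\|_p\le\Gamma b/(1-\delta\Gamma)$. ∎

Condition (5) requires the mismatch along the unboosted trajectory to lie in $\ell_p$. The small-gain argument is the usual one [2]. Theorem 1 tells us how much it allows. A gain budget $\Gamma$ accommodates all of $\mathcal G_n$ when $\gamma\le\Gamma/\sqrt{8n+1}$. When $\gamma>\Gamma/\sqrt{n+1}$, no envelope within that budget does, however expressive the gate.

### D. Implementation of the envelope

Let $p=2$. Take any filters $\mathbf G_1,\dots,\mathbf G_K\in\mathcal G_n$ and set
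$$u_t=\psi\big((\mathbf G_1\widehat{\mathbf w})_t,\dots,(\mathbf G_K\widehat{\mathbf w})_t;\ r_{t:0}\big).$$
Suppose that $\psi(0;\cdot)=0$ and $|\psi(y;\cdot)-\psi(y';\cdot)|\le\max_i|y_i-y_i'|$. Examples are max-pooling and softmax mixing with weights computed from the reference. By Theorem 1, the incremental gain from $\widehat{\mathbf w}$ to $\mathbf u$ is at most $\gamma\sqrt{8n+1}$ for every reference and every width $K$. Bounding the filters separately would give $\gamma\sqrt K$.

A finite bank also suffices as an envelope for any subclass $\mathcal G'\subset\mathcal G_n$ with a common bound $|g_k|\le c\rho^k$, $\rho<1$. Fix $\bar\rho\in(\rho,1)$ and $\varepsilon>0$. The set $\mathcal G'$ is totally bounded in the norm $\sup_k\bar\rho^{-k}|g_k|$, so it has a finite net $\{\mathbf G_i\}$ of radius $\varepsilon(1-\bar\rho)$. Then
$$\mathcal M_1(\mathbf w)_t=\max_i|(\mathbf G_i\mathbf w)_t|+\varepsilon(1-\bar\rho)\sum_{k\ge0}\bar\rho^k|w_{t-k}|$$
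is a finite-dimensional envelope for every operator scheduled in $\mathcal G'$. Its gain is at most $\gamma\sqrt{8n+1}+\varepsilon$. Slow poles can make the bank large, but they do not affect this bound.

## IV. Examples

The following time-invariant boosters have finitely many states and incremental gain at most one for each reference. They show that Theorem 1 does not extend to general nonlinear recurrences.

### A. A one-state booster that does not factorize

For a constant reference $r\in(0,1)$, consider the ReLU recurrence
$$\xi_t=\max\{r\xi_{t-1},|w_t|\},\qquad u_t=(1-r^p)^{1/p}\xi_t,\qquad \xi_{-1}=0 .$$
Differences of trajectories satisfy $|\Delta\xi_t|^p\le r^p|\Delta\xi_{t-1}|^p+|\Delta w_t|^p$. Each system is therefore contracting, with incremental gain at most one. For a unit impulse, (3) gives $\sup_r|u_t|^p\ge1/(e(t+1))$. By Lemma 1, the booster does not factorize.

### B. Polynomial cost under a quadratic certificate

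Let $p=2$ and $n=2k$. Given a constant integer reference $\tau\ge2$, put
$$Q=\lceil\tau^{1/k}\rceil,\qquad \epsilon=\frac1{2kQ^2},\qquad x_s=k^{-1/2}\big(e^{2\pi \mathrm is/Q^j}\big)_{j=1}^k\in\mathbb C^k\cong\mathbb R^n .$$
For distinct $s,s'\in\{1,\dots,\tau\}$, take the least $j$ such that $Q^j$ does not divide $s-s'$. The phases of the $j$th coordinates then differ by a multiple of $2\pi/Q$ that is nonzero modulo $2\pi$. Hence $|x_s-x_{s'}|^2\ge2\epsilon$.

Define a map from (state, input) to (next state, output) on finitely many points:
$$(0,0)\mapsto(0,0),\qquad(0,2)\mapsto(x_1,0),$$
$$(x_s,0)\mapsto(x_{s+1},0)\quad(1\le s<\tau),\qquad(x_\tau,0)\mapsto((1-\epsilon)x_{\tau+1},\epsilon).$$
This map is nonexpansive. All images lie in the unit ball, which settles the pairs involving one of the first two points. The step $x_s\mapsto x_{s+1}$ is a rotation. For the remaining pairs,
$$|(1-\epsilon)x_{\tau+1}-x_{s+1}|^2+\epsilon^2=(1-\epsilon)|x_\tau-x_s|^2+2\epsilon^2\le|x_\tau-x_s|^2 .$$

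Kirszbraun's theorem [16] extends the map to a nonexpansive map on $\mathbb R^{n+1}$. The resulting system satisfies
$$|\Delta\xi_{t+1}|^2+|\Delta u_t|^2\le|\Delta\xi_t|^2+|\Delta w_t|^2,$$
the type of quadratic dissipation inequality used to certify the gain of a REN. From $\xi_0=0$, the input $(2,0,0,\dots)$ gives $u_\tau=\epsilon\ge\tau^{-4/n}/(4n)$.

For even $n>8$, any envelope serving the references $\tau\le T$ therefore has gain at least $c_nT^{1/2-4/n}$, with $c_n>0$. For linear systems of the same order and gain, the cost never exceeds $\sqrt{8n+1}$.

## V. Conclusions

For $1<p<\infty$, the envelope–gate architecture contains every controller that selects among linear filters of bounded order and norm. The cost in $\ell_2$-gain has the order of the square root of the filter order, and an LTI envelope cannot achieve it uniformly in the horizon. General nonlinear controllers need further assumptions, and we gave sharp ones in terms of forgetting and of set-point dimension.

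The sharpness statements concern the worst member of each class, and a particular booster may cost much less. The best constant in Theorem 1 and the worst-case cost for nonlinear recurrences of a given order remain open.

## Appendix

### A. Proof of Theorem 1

We use the following standard facts [11], [12]. The one-sided maximal operator
$$(\mathbf B\mathbf a)_t=\sup_{k\ge0}\frac1{k+1}\sum_{j=0}^k|a_{t-j}|$$
satisfies $\|\mathbf B\mathbf a\|_2\le2\|\mathbf a\|_2$ and $\#\{t:(\mathbf B\mathbf a)_t>\lambda\}\le\|\mathbf a\|_1/\lambda$. For a nonnegative nonincreasing sequence $(c_k)$, summation by parts gives
$$\sum_{k\ge0}c_k|a_{t-k}|\le\Big(\sum_{k\ge0}c_k\Big)(\mathbf B\mathbf a)_t. \tag{6}$$
By the Marcinkiewicz theorem, a sublinear operator with weak $(1,1)$ constant $A_1$ and $\ell_2$-gain $A_2$ has $\ell_p$-gain at most $C_pA_1^{2/p-1}A_2^{2-2/p}$ for $1<p<2$. This holds for vector signals, with constants independent of the dimension.

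**Step 1: a majorant for all correlations.** Identify a single-output filter with its sequence $g$ of row vectors, extended by zero to negative indices. For such a filter and $k\ge1$, define
$$\kappa_g(k)=\sup\Big\{\Big|\sum_jg_jh_j^\top\Big|:\ \|h\|\le1,\ \ h_j=0\text{ for }j<k\Big\},\qquad N(g)=\sum_{k\ge1}\kappa_g(k),$$
where $h$ ranges over single-output filters. The sequence $\kappa_g$ is nonincreasing, and $N$ is a seminorm. Since $\sum_j|g_j|^2\le\|g\|^2$, we have $|g_k|\le\kappa_g(k)\le\|g\|$.

**Lemma 2.** $N(g)\le2\sum_i\sigma_i(g)$.

*Proof.* Assume the right side is finite. Let $H=[g_{i+j+1}]$ and $P=(HH^\top)^{1/2}$, so that $\operatorname{tr}P=\sum_i\sigma_i(g)$. Take a single-output filter $h$ with $\|h\|\le1$, and put
$$c_k=\sum_{j\ge0}g_{k+j}h_j^\top .$$
Then $\kappa_g(k)$ is the supremum of $|c_k|$ over all such $h$.

The Toeplitz operator $W=[h_{i-j}^\top]_{i,j\ge0}$ is a contraction, and $A=HW$ has entries $A_{ij}=c_{i+j+1}$. Thus $A$ is real and symmetric, and
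$$A^2=HWW^\top H^\top\preceq P^2 .$$
The square root is operator monotone, so $D=(A^2)^{1/2}$ satisfies $D\preceq P$. Writing $A=D^{1/2}\operatorname{sign}(A)D^{1/2}$ gives
$$|c_{i+j+1}|\le\sqrt{D_{ii}D_{jj}}\le\sqrt{P_{ii}P_{jj}} .$$
The last bound does not depend on $h$. Hence
$$\kappa_g(2i+1)\le P_{ii},\qquad \kappa_g(2i+2)\le\tfrac12(P_{ii}+P_{i+1,i+1}).$$
Summing over $i\ge0$ proves the claim. ∎

**Step 2: superposing different filters.**

**Lemma 3.** *Let $g^t$, $t\ge0$, be single-output filters with $\|g^t\|\le\gamma_0$ and $N(g^t)\le N_0$. For a finitely supported scalar signal $\mathbf a$, set*
$$y_s=\sum_ta_t\,g^t_{t-s},\qquad s\in\mathbb Z. \tag{7}$$
*Then $\|\mathbf y\|_2^2\le(\gamma_0^2+4\gamma_0N_0)\|\mathbf a\|_2^2$.*

*Proof.* We have $\|\mathbf y\|_2^2=\sum_{t,t'}a_ta_{t'}K_{tt'}$, where $K_{tt'}=\sum_sg^t_{t-s}(g^{t'}_{t'-s})^\top$. The diagonal entries are at most $\gamma_0^2$. For $k\ge1$, the entry $K_{t,t-k}$ pairs $g^t$ with the filter $g^{t-k}$ delayed by $k$ steps. Hence $|K_{t,t-k}|\le\gamma_0\kappa_{g^t}(k)$. By symmetry and (6),
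$$\|\mathbf y\|_2^2\le\gamma_0^2\|\mathbf a\|_2^2+2\gamma_0N_0\sum_t|a_t|\,(\mathbf B\mathbf a)_{t-1}\le(\gamma_0^2+4\gamma_0N_0)\|\mathbf a\|_2^2 .\qquad∎$$

**Step 3: the upper bound for $1<p\le2$.** Assume $\nu<\infty$ and put $\Gamma=\sqrt{\gamma^2+8\gamma\nu}$. Fix a horizon $T$. For each $t\le T$, choose $\mathbf G^t\in\mathcal G$ and a unit vector $v_t$, and let $g^t=v_t^\top\mathbf G^t$. Multiplication by $v_t^\top$ increases neither the norm nor the Hankel singular values. By Lemma 2,
$$\|g^t\|\le\gamma,\qquad N(g^t)\le2\nu .$$

The linear map
$$(\mathbf L\mathbf w)_t=\sum_{s\in\mathbb Z}g^t_{t-s}w_s,\qquad 0\le t\le T,$$
has adjoint (7). By Lemma 3, its $\ell_2$ norm is at most $\Gamma$. For a given $\mathbf w$, the choices can make $(\mathbf L\mathbf w)_t$ arbitrarily close to $\mathcal E(\mathbf w)_t$ for all $t\le T$. Letting $T\to\infty$ gives $\|\mathcal E(\mathbf w)\|_2\le\Gamma\|\mathbf w\|_2$.

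Applying (6) with $c_0=\gamma$ and $c_k=\kappa_{g^t}(k)$ also gives $\mathcal E(\mathbf w)\le(\gamma+2\nu)\mathbf B\mathbf w$. Thus $\mathcal E$ has weak $(1,1)$ constant at most $\gamma+2\nu$. For $1<p<2$, interpolation bounds its gain by
$$C_p(\gamma+2\nu)^{2/p-1}\,\Gamma^{2-2/p}\le C_p'\,\gamma(1+\nu/\gamma)^{1/p}.$$

**Step 4: the upper bound for $p>2$.** We show that the adjoint (7) satisfies
$$\#\{s:|y_s|>\Gamma\lambda\}\le67\,\|\mathbf a\|_1/\lambda\qquad\text{for all }\lambda>0. \tag{8}$$
Interpolation and duality then bound the $\ell_p$ norm of $\mathbf L$, and hence the gain of $\mathcal E$, by $C_p\Gamma$.

Consider the maximal dyadic intervals $I$ of nonnegative integers on which the mean of $|a_t|$ exceeds $\lambda$. They are disjoint, and their total length is at most $\|\mathbf a\|_1/\lambda$. On each of them the mean is at most $2\lambda$. Outside them, $|a_t|\le\lambda$.

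Fix such an interval $I$, of length $l$. Let $\chi_k$ equal $0$ for $|k|\le l$, equal $1$ for $|k|\ge2l$, and be linear in between. Then
$$1-\chi_k=2\Big(1-\frac{|k|}{2l}\Big)_+-\Big(1-\frac{|k|}{l}\Big)_+ .$$
Fejér means do not increase the supremum of a frequency response. Multiplying an impulse response by $\chi$ therefore increases its norm by a factor of at most $4$.

For $t,t'\in I$, define
$$g^{t,t'}_k=\chi_{k+t-t'}\;g^t_{k+t-t'} .$$
Since $|t-t'|<l$, this vanishes for $k\le0$. So it is a filter, and $\|g^{t,t'}\|\le4\gamma$.

To bound $\kappa_{g^{t,t'}}(k)$, move the shift and the factor $\chi$ onto the test filter $h$. The new test filter has norm at most $4$. It vanishes at indices below $\max\{l,k-l\}$, and this number is at least $\lceil k/2\rceil$. Consequently
$$\kappa_{g^{t,t'}}(k)\le4\kappa_{g^t}(\lceil k/2\rceil),\qquad N(g^{t,t'})\le16\nu .$$

For $t'\in I$, set
$$\tilde a_{t'}=\frac1l\sum_{t\in I}|a_t|,\qquad \tilde g^{t'}=\frac{\sum_{t\in I}a_t\,g^{t,t'}}{\sum_{t\in I}|a_t|}.$$
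Do this for every interval, and leave $a_t$ and $g^t$ unchanged elsewhere. Then $\|\tilde g^t\|\le4\gamma$ and $N(\tilde g^t)\le16\nu$ for all $t$. Also $\|\tilde{\mathbf a}\|_1=\|\mathbf a\|_1$ and $|\tilde a_t|\le2\lambda$. Let $\tilde{\mathbf y}$ be the corresponding signal (7). Lemma 3 gives
$$\|\tilde{\mathbf y}\|_2^2\le(16\gamma^2+256\gamma\nu)\,2\lambda\|\mathbf a\|_1\le64\,\Gamma^2\lambda\|\mathbf a\|_1 .$$

The contribution of $I$ to $\tilde y_s$ is $\sum_{t\in I}a_t\chi_{t-s}g^t_{t-s}$. It differs from the contribution of $I$ to $y_s$ only if $0\le t-s<2l$ for some $t\in I$. This happens for at most $3l$ values of $s$. Hence $\mathbf y=\tilde{\mathbf y}$ outside a set of size at most $3\|\mathbf a\|_1/\lambda$. Chebyshev's inequality for $\tilde{\mathbf y}$ now gives (8).

Finally, $|\mathcal E(\mathbf w)-\mathcal E(\mathbf w')|\le\mathcal E(\mathbf w-\mathbf w')$, so the gain bounds are also incremental. Every scheduled operator satisfies $\mathcal M^*\le\mathcal E$, so $\mathcal E$ is an envelope for it by the proof of Lemma 1. This proves statement 1.

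**Step 5: the lower bounds.** It suffices to use scalar filters, padded with zeros. The static filter $\gamma$ has cost $\gamma$, which settles the case $\nu<3\gamma$. Otherwise, let $R$ be a positive integer with $R\le(\nu-\gamma)/(2\gamma)$. Then $\sum_{i\ge1}s_{2i}\ge R\gamma$.

Form consecutive finite blocks $I_1,\dots,I_R$ of positive integers, ending each block as soon as its sum of $s_{2i}$ reaches $\gamma/2$. The terms are nonincreasing and at most $\gamma$, so each block has sum at most $\gamma$. All $R$ blocks can therefore be formed. Choose $0\le b_i\le s_{2i}$ with $\sum_{i\in I_l}b_i=\gamma/2$ for each $l$.

Put $\omega_l=2\pi l/(2R+1)$ and $\rho_i=1-\varepsilon^i$. For phases $\phi=(\phi_1,\dots,\phi_R)$, define the finite-order filter $\mathbf G_\phi$ by
$$g_k=\sum_{l=1}^R\sum_{i\in I_l}2b_i(1-\rho_i)\,\rho_i^k\cos(\omega_lk+\phi_l).$$
We claim that $\mathbf G_\phi\in\mathcal G$ for all $\phi$ when $\varepsilon$ is small.

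The filter is a sum of complex modes $b_i(1-\rho_i)e^{\pm\mathrm i\phi_l}z^k$, with $z=\rho_ie^{\pm\mathrm i\omega_l}$. The frequency response of a mode has modulus at most $b_i$, and it is $O(\varepsilon)$ outside any fixed neighborhood of the mode's frequency. The $2R$ frequencies are distinct modulo $2\pi$. Thus, uniformly in $\phi$,
$$\|\mathbf G_\phi\|\le\frac\gamma2+O(\varepsilon),\qquad \sum_kg_ke^{-\mathrm i\omega_lk}=\frac\gamma2e^{\mathrm i\phi_l}+O(\varepsilon). \tag{9}$$

The Hankel matrix of a mode is $c\,vv^\top$, where $v=(1-\rho_i^2)^{1/2}(z^k)_{k\ge0}$ is a unit vector and
$$|c|=\frac{b_i\rho_i}{1+\rho_i}\le\frac{s_{2i}}2 .$$
For two different modes,
$$|\langle v,v'\rangle|=\frac{\sqrt{(1-|z|^2)(1-|z'|^2)}}{|1-z\bar z'|}\longrightarrow0\qquad(\varepsilon\to0).$$
Indeed, either their frequencies differ, or $1-|z|$ and $1-|z'|$ are different powers of $\varepsilon$. The Hankel matrix of $\mathbf G_\phi$ is therefore $V\operatorname{diag}(c)V^\top$, with $\|V\|^2\le2$ for small $\varepsilon$. Each index $i$ contributes two modes, so the $j$th largest $|c|$ is at most $s_j/2$. Hence $\sigma_j(\mathbf G_\phi)\le s_j$, which proves the claim.

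Now take the periodic input
$$w_t=\sum_{l=1}^R\varsigma_l\cos(\omega_lt),\qquad \varsigma_l\in\{-1,1\}.$$
To each constant reference $r\in\{0,\dots,2R\}$, assign the filter with $e^{\mathrm i\phi_l}=\varsigma_le^{-\mathrm i\omega_lr}$. By (9), its steady-state output at times $t\equiv r\pmod{2R+1}$ is $R\gamma/2+O(\varepsilon)$. For a fixed small $\varepsilon$, we obtain $\mathcal M^*(\mathbf w)_t\ge R\gamma/3$ for all large $t$.

Truncating $\mathbf w$ at increasing horizons shows that the cost is at least $R\gamma/(3\mu^{1/p})$, where $\mu$ is the mean of $|w_t|^p$ over one period. We choose the signs as follows.

- If $p\le2$, take all signs positive. Then $w_t=R$ once per period and $w_t=-1/2$ otherwise. Hence $\mu\le R^{p-1}$.
- If $p>2$, Khintchine's inequality, averaged over one period, gives signs with $\mu\le(pR)^{p/2}$.

In both cases the cost is at least $c_p\gamma R^\beta$. For finite $\nu$, the largest admissible $R$ is at least $(1+\nu/\gamma)/6$. This gives the bound in statement 2.

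For $\nu=\infty$, combine the families for all $R$, using distinct references. The maps $\mathbf w\mapsto\|\mathcal M^*(\mathbf w)\|_{p,T}$ are continuous seminorms on $\ell_p$, and their norms are unbounded in $T$. By the uniform boundedness principle, $\mathcal M^*(\mathbf w)\notin\ell_p$ for some $\mathbf w\in\ell_p$. Lemma 1 completes statement 2.

For statement 3, the upper bound follows from $\nu=n\gamma$. For the lower bound, use the delays $u_t=\gamma w_{t-r}$, $r\in\{0,\dots,n\}$. Their maximal response to a unit impulse has norm $\gamma\sqrt{n+1}$. ∎

### B. Proof of Theorem 2

*Upper bound.* Let $g=v^\top\mathbf G$, with $\mathbf G\in\mathcal G_n$ and $|v|=1$. The Hilbert–Schmidt norm of its Hankel matrix gives $\sum_kk|g_k|^2\le n\gamma^2$. Hence $\sum_k(k+n)|g_k|^2\le2n\gamma^2$. For $t<T$, the Cauchy–Schwarz inequality yields
$$|(\mathbf G\mathbf w)_t|^2\le2n\gamma^2\sum_{k<T}\frac{|w_{t-k}|^2}{k+n}.$$
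The right side equals $|(\mathbf H\mathbf w)_t|^2$ for a weighted delay line $\mathbf H$, and
$$\|\mathbf H\|^2=2n\gamma^2\sum_{k<T}\frac1{k+n}\le\gamma^2\big(2+2n\ln(1+T/n)\big).$$

*Lower bound.* Restrict to one input and one output of $\mathbf G$, and normalize $\gamma=1$. Put $R=\lfloor n/2\rfloor$ and $J=\lfloor\log_2(T/n)\rfloor$. Draw $i\in\{0,\dots,R-1\}$, $j\in\{1,\dots,J\}$ and $\omega,\phi\in[0,2\pi)$ independently and uniformly. Define
$$g_{i+Rl}=2^{-j}(1-2^{-j})^l\cos(\omega l+\phi),\qquad l\ge0,$$
and set all other coefficients to zero. This filter has order at most $2R$ and satisfies $\sum_k|g_k|\le1$, so it belongs to $\mathcal G_n$.

For $k\ne k'$ we have $\mathbb E[g_kg_{k'}]=0$. Put $\alpha_k=(\mathbb Eg_k^2)^{1/2}>0$. For $2^{j-1}\le l<2^j$,
$$\alpha_{i+Rl}\ge\frac{2^{-j}}{e\sqrt{2RJ}} .$$
All these indices are below $R2^J\le T$. Summing over $i$, $l$ and $j$ gives $\sum_{k<T}\alpha_k\ge\sqrt{RJ}/8$.

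Let $\mathbf H$ be admissible, with impulse response $(h_k)$. Apply its defining inequality at time $T-1$ to the input $w_{T-1-k}=g_k/\alpha_k$, and take expectations:
$$\sum_{k<T}\alpha_k\le\mathbb E\Big|\sum_{k<T}h_k\frac{g_k}{\alpha_k}\Big|\le\Big(\sum_{k<T}|h_k|^2\Big)^{1/2}\le\|\mathbf H\| .\qquad∎$$

### C. Proof of Theorem 3

Fix $t$. Starting from the zero input, insert the samples $w_{t-k}$ one block at a time, where block $j$ consists of the lags $2^j-1\le k<2^{j+1}-1$. Definition 3 gives
$$|\mathcal M(\mathbf w,\mathbf r)_t|\le\sum_{j\ge0}\theta_{2^j-1}\Big(\sum_{k=2^j-1}^{2^{j+1}-2}|w_{t-k}|^p\Big)^{1/p}.$$
As a sequence in $t$, the $j$th term has $\ell_p$ norm $\theta_{2^j-1}2^{j/p}\|\mathbf w\|_p$. Lemma 1 gives statement 1.

For statement 2, put $\delta_j=\theta_{2^j-1}-\theta_{2^{j+1}-1}$ and
$$g=\sum_{j\ge0}\delta_j\,2^{-j(1-1/p)}\,\mathbf 1_{\{0,\dots,2^j-1\}} .$$
Let $p'$ be the conjugate exponent. The $j$th summand has $\ell_{p'}$ norm $\delta_j$. Hence the tail $(g_l)_{l\ge k}$ has $\ell_{p'}$ norm at most $\sum_{j:\,2^j-1\ge k}\delta_j\le\theta_k$.

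Let the references be the unit steps starting at arbitrary times, and set
$$\mathcal M(\mathbf w,\mathbf r)_t=(r_t-r_{t-1})\sum_kg_kw_{t-k}.$$
By Hölder's inequality, this operator has profile $\theta$. It acts at only one time, so its gain for each reference is at most $\theta_0$.

Its maximal response is $|g*\mathbf w|$. Since $g\ge0$, long constant inputs show that the cost is at least
$$\|g\|_1=\sum_i\delta_i2^{i/p}\ge(1-2^{-1/p})\sum_i\delta_i\sum_{j\le i}2^{j/p}=(1-2^{-1/p})\Theta .$$
If $\Theta=\infty$, the uniform boundedness principle gives $\mathbf w\in\ell_p$ with $g*\mathbf w\notin\ell_p$. ∎

### D. Proof of Theorem 4

We use the fact that $W^{1,p}((0,1)^d)$ embeds continuously in $L^\infty$ if and only if $p>d$ or $d=1$ [15].

*Statement 1.* Fix $\mathbf w\in\ell_p$ and put $f_t(r)=|\mathcal M(\mathbf w,r)_t|$. By (4), each $f_t$ is Lipschitz. Fatou's lemma, applied to difference quotients, gives
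$$\sum_t|\partial_if_t(r)|^p\le\gamma^p\|\mathbf w\|_p^p$$
for each $i$ and almost every $r$. The embedding then yields
$$\sum_t\sup_rf_t(r)^p\le C\sum_t\int\Big(f_t^p+\sum_{i=1}^d|\partial_if_t|^p\Big)dr\le C(d+1)\gamma^p\|\mathbf w\|_p^p .$$
Lemma 1 applies.

*Statement 2.* Normalize $\gamma=1$. For $d\ge2$ and $p\le d$, the embedding also fails on the $d$-torus. So for each $j\ge1$ there is a smooth $\mathbb Z^d$-periodic function $\psi_j$ with
$$\psi_j(0)=1,\qquad \int_{[0,1]^d}\big(|\psi_j|^p+|\nabla\psi_j|^p\big)<2^{-j}.$$
Choose uniform grids $Z_j\subset[0,1)^d$ with mesh tending to zero. By uniform convergence of Riemann sums, they can be taken so fine that
$$\frac1{\#Z_j}\sum_{z\in Z_j}\big(|\psi_j(r-z)|^p+|\nabla\psi_j(r-z)|^p\big)\le2^{-j}\qquad\text{for all }r. \tag{10}$$

Enumerate the pairs $(j,z)$, $z\in Z_j$, by the times $t\ge0$. For a scalar disturbance, define
$$f_t(r)=(\#Z_j)^{-1/p}\psi_j(r-z),\qquad \mathcal M(\mathbf w,r)_t=f_t(r)\,w_0 .$$
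By (10), $\sum_t|f_t(r)|^p\le1$ and $\sum_t|\nabla f_t(r)|^p\le1$ for every $r$. The first bound gives the first part of (4). Integrating the second along line segments gives the other part.

Suppose that $\mathcal M$ factorizes weakly, and apply a unit impulse. There is then a nonnegative $\mathbf b\in\ell_p$ such that the closed sets
$$S_K=\{r:\ |f_t(r)|\le Kb_t\text{ for all }t\},\qquad K=1,2,\dots,$$
cover $[0,1]^d$. By Baire's theorem, some $S_K$ contains a cube $Q$ of positive volume. Since $\psi_j(0)=1$,
$$K^p\|\mathbf b\|_p^p\ge\sum_t\sup_{r\in Q}|f_t(r)|^p\ge\sum_j\frac{\#(Z_j\cap Q)}{\#Z_j}.$$
The terms of the last series tend to the volume of $Q$, so the series diverges. This is a contradiction. ∎
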